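# Convergence of the Multipliers for Generalized Like-distances in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castillo, Hernandez and Campos introduced a multiplier method whose dual like-distance is homogeneous of order $p$, and showed that its limit points are optimal when $p\ge2$. We prove that for every $p>2$ the whole multiplier sequence converges to a dual solution, with dual error $o(1/k)$. The setting is theirs: a Slater point, a compact solution set, and parameters in a compact subinterval of $(0,\infty)$. We add a smoothness condition on the penalty at one point. For $1<p\le2$ we obtain the same conclusion for restricted classes of penalties, including the exponential and the modified barrier. We also associate with each penalty an explicit exponent $p^*\in[1,2]$. All primal and dual limit points are optimal if $p>p^*$, whereas infeasible limit points can occur if $1<p<p^*$. For the logarithmic-quadratic penalty and any $1<p<2$, the multipliers can converge to a non-optimal point.

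**Mathematics Subject Classification:** 90C25, 90C30, 65K05

**Keywords:** Multiplier methods, proximal point methods, homogeneous kernels, convex programming

## 1 Introduction

Let $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex. We study the program

$$(P)\qquad f^*=\inf\{f_0(x): f_i(x)\le0,\ i=1,\dots,m\}$$

and its dual

$$(D)\qquad \sup\{d(\mu):\mu\ge0\},\qquad d(\mu)=\inf_x l(x,\mu),\qquad l(x,\mu)=f_0(x)+\sum_{i=1}^m\mu_if_i(x).$$

Two hypotheses are in force throughout:

(H1) The solution set of (P) is nonempty and compact.

(H2) Some $\bar x$ satisfies $f_i(\bar x)<0$ for $i=1,\dots,m$.

They imply that (D) has a solution and that its value is $f^*$.

Many multiplier methods for (P) are proximal methods for (D) with a regularizing term of the form $\sum_i\mu_i^p\phi(s_i/\mu_i)$. The order $p=1$ gives the $\phi$-divergences. There the multipliers are known to converge under inequalities comparing $\phi'$ with the logarithm, and the general primal results concern averages, see [13], [8]. For $p=2$, optimality of limit points is proved in [2], and convergence of the multipliers is proved in [1] for kernels containing a quadratic term. A broad class of rescaled methods is shown to converge subsequentially in [12].

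Castillo, Hernandez and Campos [4] allowed a real order $p$. From a penalty $\theta$, a shift $\tilde y$ and $c=\theta'(\tilde y)$, they built the like-distance

$$d^p_{\theta^*}(s,\mu)=\sum_{i=1}^m\Big[\frac{\mu_i^p}{c}\theta^*\Big(\frac{cs_i}{\mu_i}\Big)-\frac{\mu_i^p}{c}\theta^*(c)-\mu_i^{p-1}(\theta^*)'(c)(s_i-\mu_i)\Big]. \tag{1}$$

Their main result [4, Theorem 3.7] is that, for $p\ge2$, the objective values converge and all primal and dual limit points are optimal. The later paper [5] also proves optimality of limit points, for a related family. We know of no earlier result giving convergence of the multipliers for $p>2$ when (D) has several solutions.

Under the conditions on $\theta$ in Section 2.1, and with parameters bounded above and away from zero, we improve the theorem of [4] in two ways.

* **Convergence of the whole sequence** (Theorem 3.3). For every $p>2$ and every such penalty, the multipliers converge to a solution of (D). The dual error is $o(1/k)$. The infeasibility and the objective error of the last primal iterate are $o(k^{-1/2})$. The theorem also covers two classes of penalties for smaller $p$.
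* **The range of $p$** (Theorems 3.2 and 3.6). The conclusions of [4] hold for all $p>p^*$, where $p^*\in[1,2]$ is determined by the growth of $\theta'$. They fail for each $p\in(1,p^*)$. The exponential and modified barrier penalties have $p^*=1$.

The difficulty for $p>2$ is that a multiplier close to zero can jump upwards at almost no cost in (1). The usual descent estimate therefore does not make the errors in the Fejér inequality summable. Proposition 2.4 shows that they are summable nonetheless, by an argument that uses finite dimension. It compares each iterate with the later iterates, an idea we take from the theory of self-contracted curves and sequences [9], [7], [3].

Section 2 compares (1) with a fixed Bregman distance. Section 3 contains the convergence theorems and the counterexamples, and Section 4 lists the cases left open. Proposition 2.4 is proved in the appendix.

## 2 Estimating the like-distance

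We write $|\cdot|$ for the maximum norm. The letter $C$ denotes positive constants that may change from line to line and never depend on the iteration.

### 2.1 Penalty functions

Let $\theta$ be strictly increasing, strictly convex and twice differentiable on $(-\infty,b)$, where $0<b\le\infty$. Fix $\tilde y<b$ and put $c=\theta'(\tilde y)$. We assume:

1) $\theta'(s)\to0$ as $s\to-\infty$, and $\theta'(s)\to\infty$ as $s\to b$.
2) $\theta''\ge1/M$ on $[0,b)$ for some $M>0$.
3) $\theta''(\tilde y)>0$.
4) $\theta'(\tilde y+s)=c+\theta''(\tilde y)s+O(s^2)$ as $s\to0$.

Conditions 1) and 2) come from [4], whose proofs also use 3). Condition 4) is our addition, and it holds whenever $\theta'''(\tilde y)$ exists. It is needed only for Lemma 2.3, Theorem 3.3 and Corollary 3.4.

Put $\lambda=c/\theta''(\tilde y)$ and

$$\psi(t)=\frac{(\theta')^{-1}(ct)-\tilde y}{\lambda},\qquad t>0.$$

Then (1) equals $\lambda\sum_i\mu_i^p\int_1^{s_i/\mu_i}\psi(t)\,dt$. The function $\psi$ is continuous and strictly increasing, with $\psi(0^+)=-\infty$, $\psi(1)=0$ and $\psi'(1)=1$. Condition 2) gives $\psi(t)=O(t)$ as $t\to\infty$. Condition 4) gives $\psi(t)=t-1+O((t-1)^2)$ near $1$.

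Define

$$p^*=1+\limsup_{t\to\infty}\frac{\ln\psi(t)}{\ln t}\in[1,2],$$

and consider the growth condition

$$(G)\qquad p>1\quad\text{and}\quad\psi(t)=O(t^{p-1})\ \text{ as }t\to\infty.$$

It holds if $p\ge2$, and also if $p>p^*$. For $p>1$ we write

$$\bar p=\min\{p,2\},\qquad \sigma=1-1/\bar p\in(0,1/2].$$

**Example 2.1.** Take $\tilde y=0$. The exponential penalty $\theta(s)=e^s$ has $\psi(t)=\ln t$. The modified barrier $\theta(s)=-\ln(1-s)$ has $\psi(t)=1-1/t$. In both cases $p^*=1$. The logarithmic-quadratic penalty, given by $\theta'(s)=(s+\sqrt{s^2+4})/2$, has $\psi(t)=(t-1/t)/2$ and $p^*=2$.

To a scalar step from $a>0$ to $ta>0$ we attach the quantities

$$v=a^{p-1}\psi(t),\qquad \omega=v\,(ta-a)=a^p(t-1)\psi(t)\ge0. \tag{2}$$

**Lemma 2.2.** *Let $p>0$, and let $a$ range over a bounded subset of $(0,\infty)$.*

(a) *For each $T>1$ there is $C$ such that $a^p(t-1)^2\le C\omega$ whenever $t\le T$.*

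(b) *$|v|\,ta\le C(\omega^{1/2}+\omega)$.*

(c) *Under (G), $v\le C\omega^\sigma$.*

*Proof.* The quotient $\psi(t)/(t-1)$ extends to a positive continuous function on $(0,T]$ that tends to $\infty$ at $0$. This gives (a).

For $t\in[1/2,2]$ we have $|v|ta\le Ca^p|t-1|\le C\omega^{1/2}$ by (a). For all other $t$ we have $t\le2|t-1|$, so $|v|ta\le2\omega$. This gives (b).

In (c) we may suppose $t>1$. From (G), $\psi(t)=O(t)$ and $\psi'(1)=1$ we get $\psi(t)\le C(t-1)^{\bar p-1}$. Hence
$$v\le Ca^{p-\bar p}(ta-a)^{\bar p-1}\le C(\omega/v)^{\bar p-1},$$
which is (c). $\square$

### 2.2 Comparison with a Bregman distance

For $p>0$ let $\psi_p(t)=\int_1^ts^{p-2}ds$, and define

$$\beta(z,a)=\int_z^a(s-z)s^{p-2}\,ds\quad(z\ge0,\ a>0),\qquad B(z,\mu)=\sum_{i=1}^m\beta(z_i,\mu_i).$$

We have $\beta(0,a)=a^p/p$. For $z>0$, the function $\beta(z,\cdot)$ decreases strictly to $0$ on $(0,z]$ and increases strictly afterwards. Therefore

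$$B(z,\mu^k)\to0\iff\mu^k\to z. \tag{3}$$

If $p>1$, the quotient $\beta(z,a)/(z^{p/2}-a^{p/2})^2$ depends only on $z/a$. It has finite positive limits as $z/a$ tends to $0$, $1$ and $\infty$. So, with powers taken coordinatewise,

$$C^{-1}|z^{p/2}-\mu^{p/2}|^2\le B(z,\mu)\le C|z^{p/2}-\mu^{p/2}|^2\qquad(p>1). \tag{4}$$

The next lemma is a perturbed form of the three-point identity of [6].

**Lemma 2.3.** *Let $p>0$. In the notation (2), for all $z\ge0$ and $a,t>0$,*

$$\beta(z,ta)-\beta(z,a)+v(z-ta)\le za^{p-1}\big(\psi(t)-\psi_p(t)\big)+C\omega+\frac{(ta)^p}{p}\mathbf 1_{\{t>2\}}.$$

*The last term can be omitted if $\liminf_{t\to\infty}\psi(t)/t^{p-1}>0$. Moreover, for each $T>1$, the inequality $\psi(t)-\psi_p(t)\le C(t-1)^2$ holds on $[1/2,T]$. If $p>1$, it holds on $(0,T]$.*

*Proof.* By integration, the left side equals

$$za^{p-1}(\psi(t)-\psi_p(t))+a^p\chi(t),\qquad \chi(t)=\frac{t^p-1}{p}-t\psi(t).$$

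On $[1/2,2]$, condition 4) gives $\chi(t)\le C(t-1)^2\le C(t-1)\psi(t)$. On $(0,1/2)$ we have $\chi(t)\le t|\psi(t)|\le(t-1)\psi(t)$. For $t>2$ we have $\chi(t)\le t^p/p$, which is at most $C(t-1)\psi(t)$ under the condition on the lower limit.

For the final assertion, note that $\psi$ and $\psi_p$ both equal $t-1+O((t-1)^2)$ near $1$. If $p>1$, then also $\psi-\psi_p\le1/(p-1)$ on $(0,1)$. $\square$

### 2.3 Sequences with jumps

Given a sequence $\{\mu^k\}_{k\ge1}\subset\mathbb R^m_{++}$, put $y^k=(\mu^k)^{p/2}$. We say that coordinate $i$ *jumps* at step $k$ if $\mu_i^{k+1}>2\mu_i^k$. The *height* of this jump is $y_i^{k+1}$. Let $h_k$ be the largest height of a jump at step $k$, with $h_k=0$ if no coordinate jumps.

The sequence is *admissible with errors* $\varepsilon_k\ge0$ if:

(A1) $B(\mu^l,\mu^{k+1})\le B(\mu^l,\mu^k)+mh_k^2+\varepsilon_k^2$ whenever $l>k$.

(A2) $|y_i^{k+1}-y_i^k|\le\varepsilon_k$ whenever coordinate $i$ does not jump at step $k$.

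**Proposition 2.4.** *Let $p>1$ and $\max\{1,2-2/p\}\le\alpha<2$. There is $C=C(m,p,\alpha)$ such that every admissible sequence satisfies*

$$\sum_kh_k^\alpha\le C\Big(\sup_{k,l}|y^k-y^l|^\alpha+\sum_k\varepsilon_k^\alpha\Big).$$

The proof is given in the appendix.

## 3 Methods and theorems

### 3.1 Augmented Lagrangian algorithm

Let $p>0$, $\mu^0\in\mathbb R^m_{++}$ and $r_k\in[\underline r,\bar r]\subset(0,\infty)$. The method of [4] is

$$x^{k+1}\in\operatorname*{argmin}_x\Big\{f_0(x)+r_k\sum_{i=1}^m\frac{(\mu_i^k)^p}{c}\Big[\theta\Big(\frac{f_i(x)}{r_k(\mu_i^k)^{p-1}}+\tilde y\Big)-\theta(\tilde y)\Big]\Big\}, \tag{5}$$

$$\mu_i^{k+1}=\frac{\mu_i^k}{c}\,\theta'\Big(\frac{f_i(x^{k+1})}{r_k(\mu_i^k)^{p-1}}+\tilde y\Big),\qquad i=1,\dots,m. \tag{6}$$

Its multipliers are the iterates of the proximal method for (D) with the like-distance (1). Let $\{x^k\}$ and $\{\mu^k\}$ be any sequences satisfying (5) and (6). Set

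$$t_i^k=\frac{\mu_i^{k+1}}{\mu_i^k},\qquad v_i^k=(\mu_i^k)^{p-1}\psi(t_i^k),\qquad \omega_k=\langle v^k,\mu^{k+1}-\mu^k\rangle,\qquad d_k=d(\mu^k).$$

Thus $\omega_k$ is the sum over the coordinates of the nonnegative numbers $\omega$ in (2). The update (6) reads

$$f_i(x^{k+1})=\lambda r_kv_i^k. \tag{7}$$

**Proposition 3.1.** *For every $z\ge0$,*

$$d(z)-d_{k+1}\le\lambda r_k\langle v^k,z-\mu^{k+1}\rangle. \tag{8}$$

*For $k\ge1$ we have $\lambda\underline r\,\omega_k\le d_{k+1}-d_k$. The sequence $\{\mu^k\}$ is bounded, and $\sum_k\omega_k<\infty$.*

*Proof.* By the chain rule and (6), the point $x^{k+1}$ minimizes $l(\cdot,\mu^{k+1})$. Hence $d(z)-d_{k+1}\le l(x^{k+1},z)-l(x^{k+1},\mu^{k+1})$, and (7) gives (8).

Taking $z=\mu^k$ gives the second inequality. Since $d_1$ is finite and $d_k\le f^*$, the $\omega_k$ are summable. Boundedness follows from (H2) and $d_1\le d_k\le l(\bar x,\mu^k)$. $\square$

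### 3.2 Convergence results

We first extend the range of $p$ in [4, Theorem 3.7]. The estimates in this theorem are used in the proof of the next one.

**Theorem 3.2.** *Assume (G), which holds in particular if $p\ge2$ or $p>p^*$. Then $\{x^k\}$ is bounded, $f_0(x^k)\to f^*$, and all limit points of $\{x^k\}$ and $\{\mu^k\}$ solve (P) and (D), respectively. Moreover,*

$$|f_0(x^{k+1})-f^*|+\max_{1\le i\le m}[f_i(x^{k+1})]_+\le C\omega_k^\sigma, \tag{9}$$

$$f^*-d_k=O(k^{1-\bar p}),\qquad \sum_k\omega_k^\gamma<\infty\quad\text{for }1/\bar p<\gamma\le1. \tag{10}$$

*Proof.* The $\omega_k$ are bounded and $\sigma\le1/2$. So Lemma 2.2 gives

$$v_i^k\le C\omega_k^\sigma,\qquad |v_i^k|\mu_i^{k+1}\le C\omega_k^\sigma.$$

Let $\delta_k=f^*-d_k$. Taking a dual solution for $z$ in (8) yields $\delta_{k+1}\le C\omega_k^\sigma$. Together with (7) and the identity $f_0(x^{k+1})=d_{k+1}-\lambda r_k\langle v^k,\mu^{k+1}\rangle$, this proves (9).

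The set $\{x:f_0(x)\le f^*+1,\ f_i(x)\le1,\ i=1,\dots,m\}$ has the same recession cone as the solution set [11, Section 8]. By (H1) it is bounded. Since $\omega_k\to0$, (9) shows that $\{x^k\}$ is bounded and that its limit points are optimal. The limit points of $\{\mu^k\}$ are optimal because $\delta_k\to0$ and $d$ is upper semicontinuous.

Proposition 3.1 now gives $\delta_{k+1}^{1/\sigma}\le C(\delta_k-\delta_{k+1})$. Summing over $K\le k<2K$ and using monotonicity, we get $\delta_{2K}\le C(\delta_K/K)^\sigma$. As $\bar p\sigma=\bar p-1$, the numbers $A_j=2^{j(\bar p-1)}\delta_{2^j}$ satisfy $A_{j+1}\le CA_j^\sigma$. They are therefore bounded, which proves the first part of (10).

By Hölder's inequality,

$$\sum_{K\le k<2K}\omega_k^\gamma\le CK^{1-\gamma}\delta_K^\gamma\le CK^{1-\bar p\gamma}.$$

Summing over $K=2^j$ proves the second part. $\square$

The following is our main result.

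**Theorem 3.3.** *Suppose that one of the following holds:*

(i) *$p>2$;*

(ii) *$p>1$ and $\psi(t)\le(t^{p-1}-1)/(p-1)$ for all $t>0$;*

(iii) *$p>0$ and $\liminf_{t\to\infty}\psi(t)/t^{p-1}>0$.*

*Then $\{\mu^k\}$ converges to a point $\bar\mu$, and*

$$\sum_{k\ge1}\big(d(\bar\mu)-d(\mu^k)\big)<\infty,\qquad 0\le d(\bar\mu)-d(\mu^k)=o(1/k).$$

*If (G) holds, as it always does in cases (i) and (ii), then $\bar\mu$ solves (D) and*

$$|f_0(x^k)-f^*|+\max_{1\le i\le m}[f_i(x^k)]_+=o(k^{-\sigma}).$$

*Proof.* Sum the inequality of Lemma 2.3 over the coordinates and use (8). For $z\ge0$ we obtain

$$B(z,\mu^{k+1})+\frac{d(z)-d_{k+1}}{\lambda r_k}\le B(z,\mu^k)+E_k(z)+C\omega_k+\frac mp h_k^2, \tag{11}$$

where

$$E_k(z)=\sum_iz_i(\mu_i^k)^{p-1}\big(\psi(t_i^k)-\psi_p(t_i^k)\big).$$

Fix a limit point $\bar\mu$ of $\{\mu^k\}$. By upper semicontinuity, $d(\bar\mu)\ge d_k$ for all $k\ge1$.

*Cases (i) and (ii).* Let $Z$ be the closure of $\{\mu^k\}$, which is bounded. In case (ii) we have $E_k(z)\le0$.

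In case (i), $\psi(t)=O(t)$ implies that $\psi\le\psi_p$ beyond some $T>1$. For $t\le T$, Lemmas 2.3 and 2.2(a) give

$$a^{p-1}(\psi(t)-\psi_p(t))\le Ca^{p-1}(t-1)^2\le C\big(a^p(t-1)^2\big)^{1-1/p}\le C\omega^{1-1/p}.$$

Put $\tau=1-1/p$ in case (i) and $\tau=1$ in case (ii). In both cases $\tau>1/\bar p$. Let $\varepsilon_k=C_0\omega_k^{\tau/2}$. If $C_0$ is large enough, (11) yields

$$B(z,\mu^{k+1})+\frac{d(z)-d_{k+1}}{\lambda r_k}\le B(z,\mu^k)+\varepsilon_k^2+mh_k^2\qquad(z\in Z). \tag{12}$$

For $l>k$ we have $d(\mu^l)\ge d_{k+1}$, so (12) implies (A1). If $t_i^k\le2$, then Lemma 2.2(a) gives

$$|y_i^{k+1}-y_i^k|\le C(\mu_i^k)^{p/2}|t_i^k-1|\le C\omega_k^{1/2}.$$

So (A2) also holds after increasing $C_0$.

Choose $\alpha$ in the range of Proposition 2.4, so close to $2$ that $\alpha\tau/2>1/\bar p$. By (10), $\sum\varepsilon_k^\alpha<\infty$. Proposition 2.4 then gives $\sum h_k^\alpha<\infty$. In particular,

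$$\sum_k(\varepsilon_k^2+mh_k^2)<\infty.$$

We finish with the standard quasi-Fejér argument (compare [10]). Take $z=\bar\mu$ in (12). Then $B(\bar\mu,\mu^k)$ converges and $\sum_k(d(\bar\mu)-d_k)<\infty$. The limit of $B(\bar\mu,\mu^k)$ is zero along a subsequence, so $\mu^k\to\bar\mu$ by (3).

*Case (iii).* Here (11) holds without its last term. Choose $\eta>0$ such that $B(\bar\mu,\mu)<\eta$ implies $\mu\ge\bar\mu/2$.

Suppose that $k$ is large and $B(\bar\mu,\mu^k)<\eta$. For each $i$ with $\bar\mu_i>0$ we have $(t_i^k-1)\psi(t_i^k)\le(2/\bar\mu_i)^p\omega_k$, so $t_i^k\in[1/2,2]$. Since $\bar\mu_i\le2\mu_i^k$, Lemmas 2.3 and 2.2(a) give $E_k(\bar\mu)\le C\omega_k$. Thus, for such $k$,

$$B(\bar\mu,\mu^{k+1})+\frac{d(\bar\mu)-d_{k+1}}{\lambda r_k}\le B(\bar\mu,\mu^k)+C_1\omega_k. \tag{13}$$

There are arbitrarily large $K$ with $B(\bar\mu,\mu^K)+C_1\sum_{k\ge K}\omega_k<\eta$. Fix such a $K$. By induction, (13) holds for all $k\ge K$. Convergence and summability follow as before.

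*Rates.* The sequence $d(\bar\mu)-d_k$ is nonnegative, nonincreasing and summable, hence $o(1/k)$. By Proposition 3.1, also $\omega_k=o(1/k)$. Under (G), the remaining assertions follow from Theorem 3.2. $\square$

Case (iii) contains every penalty when $0<p\le1$, but we make no claim of optimality in that range.

**Corollary 3.4.** *Suppose that $\ln\theta'$ is convex, as it is for the exponential and modified barrier penalties. Then all conclusions of Theorems 3.2 and 3.3 hold for every $p>1$.*

*Proof.* Convexity gives $\ln\theta'(\tilde y+s)\ge\ln c+s/\lambda$. With $s=\lambda\psi(t)$ this becomes $\psi(t)\le\ln t$. Since $\ln t\le\psi_p(t)$, case (ii) applies. $\square$

### 3.3 Sharpness of the exponent

We now show that $p^*$ cannot be lowered within the range $p>1$. The idea is to prescribe some very small multipliers and then fit an objective to them. The fitting uses the usual interpolation by a supremum of affine functions.

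**Lemma 3.5.** *Let $p>1$ and $r>0$. There is $\epsilon_0\in(0,1/2]$ with the following property. Let $\{\nu^k\}_{k\ge0}\subset\mathbb R^N_{++}$, and put $w_i^k=(\nu_i^{k-1})^{p-1}\psi(\nu_i^k/\nu_i^{k-1})$. Suppose that, for some $H>0$,*

$$\sum_i|w_i^k|\le H,\qquad |\nu^k|\le\epsilon_04^{-k}/H\qquad(k\ge1).$$

*Then there are a problem (P) satisfying (H1) and (H2), with $N+1$ linear constraints defining $\{x\in\mathbb R^{N+1}:x\le0\}$, and a starting multiplier, for which the method with $r_k\equiv r$ generates*

$$x^k=(u_k,w^k),\qquad \mu^k=(s_k,\nu^k),\qquad\text{where } u_k\to0,\ s_k\to1.$$

*If also $\sum_iw_i^k=1$ for all $k$, the problem can be chosen so that $f_0(x^k)\to0$ and $d(\lim\mu^k)\le0<f^*$.*

*Proof.* Let $e_k=2^{-k-k_0}$, $s_k=1-e_k$ and $u_k=s_{k-1}^{p-1}\psi(s_k/s_{k-1})$. Since $s_k-s_{k-1}=e_k$ and $\psi'(1)=1$, we can fix $k_0\ge1$ so that $|u_k-e_k|\le e_k/8$ for all $k\ge1$. Put $\epsilon_0=4^{-k_0}/16$.

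Define $x^k$ and $\mu^k$ as in the statement, and let $L_k(x)=-e_k^2/2-\langle\mu^k,x\rangle$. For distinct $j,k\ge1$ we have $|e_k-e_j|\ge\frac12\max\{e_k,e_j\}$. Hence

$$\begin{aligned}L_k(x^k)-L_j(x^k)&=\tfrac12(e_k-e_j)^2+(u_k-e_k)(e_k-e_j)+\langle w^k,\nu^j-\nu^k\rangle\\&\ge\tfrac14(e_k-e_j)^2-\epsilon_04^{-\min\{j,k\}}\ \ge\ 0.\end{aligned}$$

The sequences $\{x^k\}$ and $\{\mu^k\}$ are bounded. So, for large $R$, the function

$$F(x)=\max\Big\{\sup_{j\ge1}L_j(x),\ |x|^2-R\Big\}$$

is finite, convex and coercive, and satisfies $F(x^k)=L_k(x^k)$. In particular, $-\mu^k\in\partial F(x^k)$.

Take $f_0=\lambda rF$ and $f_i(x)=\lambda rx_i$. Then (H1) and (H2) hold. By construction the sequences satisfy (7), and hence (6). With multiplier $\mu^{k-1}$, the penalty term in (5) is strictly convex and has gradient $\lambda r\mu^k$ at $x^k$. So $x^k$ is the unique minimizer in (5).

Now suppose that $\sum_iw_i^k=1$ for all $k$. Include the function $L_*(x)=\frac12-\sum_{i=1}^{N+1}x_i$ in the maximum defining $F$. This does not change $F(x^k)$, because

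$$L_k(x^k)=-u_k+\big(e_ku_k-e_k^2/2\big)-\langle\nu^k,w^k\rangle\ge-u_k-\tfrac12=L_*(x^k).$$

The iterates are therefore the same, and $f_0(x^k)\to0$. On the feasible set $F\ge1/2$, so $f^*>0$. Finally, $\bar\mu=\lim\mu^k=(1,0)$ satisfies $d(\bar\mu)\le f_0(x^k)+\lambda ru_k\to0$. $\square$

**Theorem 3.6.** *Let $1<p<p^*$ and $r_k\equiv r>0$.*

(a) *There are a problem with two variables and two linear constraints, satisfying (H1) and (H2), and a starting multiplier, for which $\{x^k\}$ has an infeasible limit point.*

(b) *Suppose moreover that $\psi(t)\ge t^\gamma$ for all large $t$ and $\psi(t)\ge-t^{-A}$ for all small $t$, where $\gamma>p-1$ and $A>0$. Then there are a linearly constrained problem satisfying (H1) and (H2), and a starting multiplier, for which $\{\mu^k\}$ converges to a non-optimal point, $\lim f_0(x^k)<f^*$, and every limit point of $\{x^k\}$ is infeasible.*

*Part (b) applies to the logarithmic-quadratic penalty for every $p\in(1,2)$.*

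*Proof.* Since $p^*>1$, the function $\psi$ maps $(0,\infty)$ onto $\mathbb R$. A scalar step with $w=-1$ sends $a$ to $g(a)=a\,\psi^{-1}(-a^{1-p})$, and $g(a)/a\to0$ as $a\to0$.

(a) Choose $\gamma>p-1$ such that $\psi(t)\ge t^\gamma$ for arbitrarily large $t$, and put $\kappa=1-(p-1)/\gamma\in(0,1)$. For such a $t$, let $a=\psi(t)^{-1/(p-1)}$. The step from $a$ to $ta$ has $w=1$, and $ta\le a^\kappa$.

Fix $\nu^0\in(0,\epsilon_0]$ such that $g(s)\le s/4$ on $(0,\nu^0]$. We construct a scalar sequence with $\nu^k\le4^{-k}\nu^0$ and $|w^k|\le1$. Suppose that it is defined up to index $k$. Let $a_k=\nu^k$ and $a_{j+1}=g(a_j)$ for $j\ge k$. Then $a_j\le4^{-j}\nu^0$ and $a_{j+1}/a_j\to0$.

Take $t$ and $a$ as above, with $t$ large, and let $j$ satisfy $a_{j+1}\le a<a_j$. As $t\to\infty$ we have $j\to\infty$. So we can arrange that

$$a<ta\le a_j^\kappa\le4^{-j-2}\nu^0.$$

Set $\nu^i=a_i$ for $k<i\le j$, then $\nu^{j+1}=a$ and $\nu^{j+2}=ta$. The required bounds are preserved, and $w^{j+2}=1$.

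Repeating this construction gives $w^k=1$ infinitely often. By Lemma 3.5 with $H=1$, the infeasible point $(0,1)$ is a limit point of $\{x^k\}$.

(b) Define $\kappa$ as above from the given $\gamma$. Choose $N$ such that

$$\frac\kappa2\Big(1+\frac{p-1}{A}\Big)^{N-1}\ge2.$$

For small $a$, a step with $w=-1$ sends $a$ to at most $a^{1+(p-1)/A}$. A step with $w=N$ sends it to at most $N^{1/\gamma}a^\kappa\le a^{\kappa/2}$.

Start with $\nu_i^0=\zeta$ for $i=1,\dots,N$. Prescribe $w_i^k=N$ if $k\equiv i\pmod N$, and $w_i^k=-1$ otherwise. Each coordinate rises exactly once in $N$ consecutive steps. For small $\zeta$, induction therefore gives

$$\nu_i^k\le\zeta^{(\kappa/2)2^{\lfloor k/N\rfloor}}.$$

After decreasing $\zeta$, Lemma 3.5 applies with $H=2N-1$. Since $\sum_iw_i^k=1$, its last assertion gives the claims about $\mu^k$ and $f_0(x^k)$. Every limit point of $\{x^k\}$ has coordinate sum $1$, so it is infeasible.

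For $\psi(t)=(t-1/t)/2$, take $A=1$ and any $\gamma\in(p-1,1)$. $\square$

## 4 Concluding remarks

Among orders $p>1$, the restriction $p\ge2$ in [4] is exactly what is needed for a theorem valid for all their penalties. For an individual penalty the threshold is $p^*$. At $p=p^*$ we have proved optimality of limit points only when (G) holds.

Under conditions 1)–4), convergence of the multipliers is settled for every penalty when $p>2$. For $1<p\le2$, our proof does not cover penalties that satisfy neither (ii) nor (iii) of Theorem 3.3. We also do not know whether condition 4) can be removed.

The question of which $p$ gives the best rate is raised in [4]. Theorem 3.3 gives the same dual bound $o(1/k)$ for all $p>2$, and for all $p>1$ in the setting of Corollary 3.4. It does not compare the actual speeds on a given problem.

## 5 Appendix

We prove Proposition 2.4. Neither (P) nor $\theta$ plays a role here. Constants $C$ depend only on $m,p,\alpha$, and all assertions are uniform over admissible sequences.

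An *interval* $I=[a,b]$ consists of the indices $a,\dots,b$ and the steps $a,\dots,b-1$. Two intervals are *non-overlapping* if they share no step. Put

$$D(I)=\max_{k,l\in I}|y^k-y^l|,\qquad V(I)=\sum_{k=a}^{b-1}h_k^\alpha,\qquad e(I)=\sum_{k=a}^{b-1}\varepsilon_k^\alpha.$$

A jump multiplies $y_i$ by more than $\sqrt2$, and $\alpha<2$. Hence

$$h_k\le4|y^{k+1}-y^k|,\qquad \sum_{k=a}^{b-1}\varepsilon_k^2\le e(I)^{2/\alpha}. \tag{14}$$

An interval has *order $j$* if at most $j$ different coordinates jump in it. It is *$\delta$-recurrent* if $D(I)\le1$, $e(I)\le\delta^\alpha$, and for each $k\in I$ there is $l\ge b$ with $|y^k-y^l|\le\delta$. Both properties pass to subintervals.

Let $[a,b]$ be $\delta$-recurrent, and choose $l\ge b$ with $|y^a-y^l|\le\delta$. Summing (A1) over $[a,b]$ and using (4) and (14), we obtain

$$|y^a-y^b|\le C\Big(\delta+\Big(\sum_{k=a}^{b-1}h_k^2\Big)^{1/2}\Big). \tag{15}$$

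For $0<\eta<1$ let $L(\eta)=m(1+7\ln(4/\eta))$. We prove the following three assertions together, by induction on $j$.

$(R_j)$ For each $\eta\in(0,1)$ there is $\delta\in(0,1)$ such that every $\delta$-recurrent interval of order $j$ has at most $L(\eta)$ steps with $h_k\ge\eta$.

$(N_j)$ For each $\eta\in(0,1)$ there are $\tau>0$ and $N$ such that every interval $I$ of order $j$ with $D(I)\le1$ and $e(I)\le\tau$ has at most $N$ steps with $h_k\ge\eta$.

$(V_j)$ Every interval $I$ of order $j$ satisfies $V(I)\le C(D(I)^\alpha+e(I))$.

Assertion $(R_0)$ is trivial, and $(V_m)$ gives Proposition 2.4. It therefore suffices to prove the next three lemmas.

**Lemma 5.1.** *$(R_j)$ implies $(N_j)$.*

*Proof.* Take $\delta$ from $(R_j)$ and let $\tau=\delta^\alpha$. Let $I=[a,b]$ be as in $(N_j)$. Its points $y^k$ lie in a unit cube. Partition this cube into $S=\lceil1/\delta\rceil^m$ cells of diameter at most $\delta$.

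Suppose that $I$ has at least $S(\lfloor L(\eta)\rfloor+1)$ steps with $h_k\ge\eta$. Split $I$ at indices $a=a_0<\dots<a_S=b$ so that every piece has more than $L(\eta)$ such steps.

For $i=0,\dots,S$, consider the set of cells visited during $[a_i,b]$. These $S+1$ sets are nonempty and nested, and each has at most $S$ elements. So the sets with indices $i-1$ and $i$ coincide for some $i$. Then $[a_{i-1},a_i]$ is $\delta$-recurrent, contrary to $(R_j)$. $\square$

**Lemma 5.2.** *$(N_j)$ implies $(V_j)$.*

*Proof.* We first allow an extra term on the right of $(V_j)$, measuring variation along a subspace $W$. We then lower the dimension of $W$ to zero.

*Step 1: variation along a subspace.* Let $q=2/p\in(0,2)$, so that $\mu_i^k=(y_i^k)^q$. Put

$$\xi_i^k=\frac{(\mu_i^k)^{p-1}}{p-1}=\frac{(y_i^k)^{2-q}}{p-1}.$$

Then

$$B(z,\mu^k)=\sum_i\Big(\frac{z_i^p}{p(p-1)}+\frac{(\mu_i^k)^p}{p}\Big)-\langle z,\xi^k\rangle. \tag{16}$$

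For an interval $I$ with $D(I)>0$, define

$$Y_i(I)=\max\Big\{D(I),\max_{k\in I}y_i^k\Big\},\qquad g_i(I)=D(I)^{\alpha-1}Y_i(I)^{q-1},$$

and let $Q(I)=\{w\in\mathbb R^m:|w_i|\le g_i(I)\text{ for all }i\}$. If $D(I)=0$, let $Q(I)=\{0\}$.

We claim that

$$Q(J)\subset2Q(I)\qquad\text{whenever }J\subset I. \tag{17}$$

We may suppose $D(J)>0$. For $q\ge1$ the claim is clear, because $\alpha\ge1$. For $q<1$, write $g_i=D^{\alpha+q-2}(D/Y_i)^{1-q}$, where $\alpha+q-2\ge0$. From $Y_i(I)\le Y_i(J)+D(I)$ we get $Y_i(I)/D(I)\le2Y_i(J)/D(J)$, and (17) follows.

For a subspace $W\subset\mathbb R^m$ and $I=[a,b]$, set

$$\Theta_W(I)=\sum_{k=a}^{b-1}\ \max_{w\in W\cap Q(I)}\langle w,\xi^{k+1}-\xi^k\rangle.$$

By (17), any family of non-overlapping subintervals $J$ of $I$ satisfies

$$\sum_J\Theta_W(J)\le2\Theta_W(I). \tag{18}$$

Multiplying all $y^k$ and $\varepsilon_k$ by a number $\rho>0$ preserves admissibility. It multiplies each of $D^\alpha$, $V$, $e$ and $\Theta_W$ by $\rho^\alpha$.

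We show by downward induction on $\ell$ that there is $K_\ell$ such that

$$V(I)\le K_\ell\big(D(I)^\alpha+e(I)+\Theta_W(I)\big) \tag{19}$$

for every interval $I$ of order $j$ and every $W$ of dimension $\ell$. The case $\ell=0$ is $(V_j)$.

*Step 2: the case $\ell=m$.* Let $J=[k,k+1]$ with $D(J)>0$, and let coordinate $i$ attain $D(J)$. Then $Y_i(J)=\max\{y_i^k,y_i^{k+1}\}$, so

$$|\xi_i^{k+1}-\xi_i^k|\ge C^{-1}Y_i(J)^{1-q}D(J).$$

Together with (14), this gives $h_k^\alpha\le16D(J)^\alpha\le C\Theta_{\mathbb R^m}(J)$. Summing over $k$ and using (18) proves (19).

*Step 3: critical intervals.* Assume (19) in dimension $\ell+1$, and let $\dim W=\ell$. Given $\Lambda>0$, call an interval $J=[a,b]$ of order $j$ *critical* if

$$V(J)>\Lambda D(J)^\alpha,\qquad V([k,b])\le\Lambda D([k,b])^\alpha\quad\text{for }a<k\le b.$$

By (14), a critical interval has $D(J)>0$ and

$$V(J)\le(\Lambda+16)D(J)^\alpha. \tag{20}$$

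We claim that $\Lambda$ and $\tau\in(0,1)$ can be chosen, independently of $W$, so that every critical interval satisfies

$$e(J)+\Theta_W(J)>\tau D(J)^\alpha. \tag{21}$$

Suppose that $J$ violates (21), and rescale so that $D(J)=1$. Let $s$ be the largest index in $J$ with $D([s,b])>1/2$. Then $|y^s-y^l|>1/2$ for some $l\in(s,b]$. Criticality gives $V([s+1,b])\le\Lambda/2$, so

$$V([a,s])\ge\Lambda/2-16. \tag{22}$$

Put $w=\mu^s-\mu^l$ and $\zeta=\xi^s-\xi^l$. Let $\|\cdot\|$ be the norm with unit ball $Q(J)$. We have

$$|w_i|\le Cg_i(J),\qquad |\zeta_i|\le C/g_i(J).$$

Indeed, these bounds are immediate if $Y_i(J)\le2$. Otherwise $y_i$ stays in $[Y_i(J)/2,Y_i(J)]$ on $J$, and they follow from the mean value theorem.

Consequently $\|w\|\le C$, and $|\langle u,\zeta\rangle|\le C\|u\|$ for all $u\in\mathbb R^m$. For $u\in W$ we have the stronger bound

$$|\langle u,\zeta\rangle|\le\Theta_W(J)\|u\|\le\tau\|u\|.$$

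On the other hand, (16) and (4) give

$$\langle w,\zeta\rangle=B(\mu^s,\mu^l)+B(\mu^l,\mu^s)\ge C^{-1}.$$

Thus, if $u\in W$, $t\in\mathbb R$ and $\|u+tw\|\le1$, then

$$C^{-1}|t|\le|\langle u+tw,\zeta\rangle|+|\langle u,\zeta\rangle|\le C+\tau(1+C|t|).$$

If $\tau$ is below a constant $\tau_0(m,p,\alpha)$, this implies $|t|\le C$ and $\|u\|\le C$. In particular $w\notin W$, so $W'=W+\mathbb Rw$ has dimension $\ell+1$. These bounds and (17) also give

$$\Theta_{W'}([a,s])\le C\Big(\Theta_W(J)+\sum_{k=a}^{s-1}|\langle w,\xi^{k+1}-\xi^k\rangle|\Big). \tag{23}$$

To estimate the last sum, let $z$ be $\mu^s$ or $\mu^l$. On $[a,s]$, the sequence $k\mapsto B(z,\mu^k)$ takes values in $[0,C]$ by (4). By (A1), its increments are at most $mh_k^2+\varepsilon_k^2$. Its total variation is therefore at most $C+2\sum_{k=a}^{s-1}(mh_k^2+\varepsilon_k^2)$.

By (16), $\langle w,\xi^k\rangle$ differs from $B(\mu^l,\mu^k)-B(\mu^s,\mu^k)$ by a quantity independent of $k$. So (23) and (14) yield

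$$\Theta_{W'}([a,s])\le C\Big(1+\sum_{k=a}^{s-1}h_k^2\Big).$$

Let $\eta\in(0,1)$. Take $N$ from $(N_j)$, and suppose that $\tau$ is small enough for $(N_j)$ to apply. Separating the steps with $h_k\ge\eta$ from the others, and using (14) and (20), we get

$$\sum_{k=a}^{s-1}h_k^2\le16N+\eta^{2-\alpha}(\Lambda+16).$$

Now apply (19) to $[a,s]$ and $W'$. With (22), this gives

$$\Lambda/2-16\le C_2K_{\ell+1}\big(1+N+\eta^{2-\alpha}\Lambda\big), \tag{24}$$

where $C_2$ depends only on $m,p,\alpha$.

We choose the constants in the following order. First take $\eta$ with $C_2K_{\ell+1}\eta^{2-\alpha}\le1/4$. Then take $N$ and $\tau<\min\{1,\tau_0\}$ as in $(N_j)$. Finally take $\Lambda>64+4C_2K_{\ell+1}(1+N)$. With these choices (24) is impossible, which proves (21).

*Step 4: decomposition.* Let $I=[a,b]$ have order $j$. If $V(I)>\Lambda D(I)^\alpha$, let $a'$ be the largest index with $V([a',b])>\Lambda D([a',b])^\alpha$. Then $[a',b]$ is critical. Remove it and repeat with $[a,a']$.

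This splits $I$ into non-overlapping critical intervals and an initial interval on which $V\le\Lambda D(I)^\alpha$. By (20), (21) and (18),

$$V(I)\le\Lambda D(I)^\alpha+\frac{\Lambda+16}{\tau}\big(e(I)+2\Theta_W(I)\big).$$

This is (19) in dimension $\ell$. $\square$

**Lemma 5.3.** *$(R_j)$ and $(V_j)$ together imply $(R_{j+1})$.*

*Proof.* We first show that for each $\gamma>0$ there is $\delta\in(0,1)$ with the following property:

$(*)$ If $[a,b]$ is $\delta$-recurrent and of order $j$, and coordinate $i$ does not jump in it, then $|y_i^a-y_i^b|<\gamma$.

Let $\eta'\in(0,1)$, and take $\delta$ no larger than the number that $(R_j)$ provides for $\eta'$. At most $L(\eta')$ steps of $[a,b]$ have $h_k\ge\eta'$. By (A2), each of them changes $y_i$ by at most $\delta$.

Removing these steps leaves at most $L(\eta')+1$ intervals, all $\delta$-recurrent. By $(V_j)$ we have $V([a,b])\le C$, so $\sum h_k^2\le C(\eta')^{2-\alpha}$ on each of them. Applying (15) to each, we find

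$$|y_i^a-y_i^b|\le C\big(L(\eta')+1\big)\big(\delta+(\eta')^{1-\alpha/2}\big).$$

Since $L$ grows only logarithmically, the right side is less than $\gamma$ if we take first $\eta'$ and then $\delta$ small. This proves $(*)$.

Now fix $\eta\in(0,1)$, and take $\delta$ from $(*)$ with $\gamma=(1-(2/3)^{p/2})\eta$. Consider a $\delta$-recurrent interval of order $j+1$. Call a jump *high* if its height is at least $\eta$. Let $k<k'$ be the steps of two consecutive high jumps of coordinate $i$ in this interval. We claim that

$$\mu_i^{k'}>\tfrac23\mu_i^{k+1}.$$

If not, let $l\in(k+1,k']$ be the first index with $\mu_i^l\le\frac23\mu_i^{k+1}$. A jump of coordinate $i$ in $[k+1,l]$ would start above $\frac23\mu_i^{k+1}$ and so end above $\mu_i^{k+1}$. It would be a high jump strictly between steps $k$ and $k'$, which is impossible. Hence coordinate $i$ does not jump in $[k+1,l]$, and this interval has order $j$. But $y_i$ falls by at least $\gamma$ on it, contrary to $(*)$. The claim follows.

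Therefore $\mu_i^{k'+1}>\frac43\mu_i^{k+1}$. The heights of successive high jumps of coordinate $i$ thus grow by a factor larger than $(4/3)^{1/2}>\exp(1/7)$. By (14) they lie in $[\eta,4]$, so there are at most $1+7\ln(4/\eta)$ of them. Summing over the coordinates gives $(R_{j+1})$. $\square$

This completes the proof of Proposition 2.4.
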